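\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\vis}{\mathrm{vis}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Extended Formulations for Equality CSP\\
whose Size Does Not Depend on the Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the CSP polytope of Kolman and Kouteck\'y for constraints that are
invariant under permutations of the domain, and we classify all such
constraint languages. For $n$ variables, treewidth $\tau$ and a domain of
unrestricted size, the worst-case extension complexity is $\Theta(n)$,
$2^{\tau\pm\Oh(\log\tau)}n$, $2^{\Theta(\tau\log\tau)}n$ or
$n(\log n)^{\tau\pm\Oh(1)}$, and explicit closure properties decide which.
In particular, on graphs of bounded treewidth the coloring polytope has a
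formulation of linear size for any number of colors, and weighted sum
coloring is solvable in linear time.
\end{abstract}

\section{Introduction}

Kolman and Kouteck\'y~\cite{KK} associate a polytope with every instance of
the constraint satisfaction problem (CSP). They show that its extension
complexity is $\Oh(D^{\tau+1}n)$, where $n$ is the number of variables, $D$
is the size of the domains and $\tau$ is the treewidth.\footnote{The exponent
is written as $\tau$ in~\cite{KK}. We write $\tau+1$, the size of a bag.}
Their polytope records the value of a variable in a single real coordinate,
so its dimension does not depend on $D$. Several of their examples, such as
\textsc{Coloring}, also have constraints that only test which variables are
equal.

For such constraints we ask: {\em can $D$ be removed from the bound, and does
the size then remain linear in $n$?} Discarding values does not settle the
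second question, since the vertices of the coloring polytope of a tree may
use $\Omega(\log n)$ colors. We show that $D$ can always be removed, and we
determine exactly for which constraints linear size is preserved.

\subsection{Notation and Terminology}

A CSP instance $Q$ has a set $V$ of $n$ variables with finite domains
$D_v\subseteq\RR$, a set of {\em hard} constraints and a set of {\em soft}
constraints. The {\em scope} of a constraint is the set of its variables. Two
variables are adjacent in the {\em constraint graph} $G$ if they share a
scope, and the treewidth of $Q$ is that of $G$. An assignment $z$ is {\em
feasible} if it satisfies the hard constraints. Let $h(z)$ be the $0/1$
vector indicating the soft constraints that $z$ satisfies. As in~\cite{KK},
\[
CSP(Q)=\mathrm{conv}\{(z,h(z)) \mid z \text{ is feasible}\}.
\]
A feasible $z$ is {\em extreme} if $(z,h(z))$ is a vertex of $CSP(Q)$. The
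{\em extension complexity} $\xc(P)$ is the least number of facets of a
polytope that maps affinely onto $P$. It does not increase when passing to a
face or an affine image. We write $[n]=\{1,\dots,n\}$, and $[\![\cdot]\!]$
denotes the $0/1$ truth value of a statement.

The {\em pattern} of a tuple is the partition of its positions into blocks of
equal entries. An {\em equality relation} of arity $r$ is a set $R$ of
partitions of $[r]$, and a tuple satisfies $R$ if its pattern lies in $R$.
The partition into singletons is called {\em discrete}. We say that $R$ is
\begin{itemize}
\item {\em collapsible} if for every $\pi\in R$, all coarsenings of $\pi$
with at most two blocks belong to $R$;
\item {\em splittable} if for all $\pi,\sigma\in R$ and every block $B$ of
$\pi$, replacing $B$ by its nonempty intersections with the blocks of
$\sigma$ gives a member of $R$.
\end{itemize}
A set of relations has one of these properties if all its members do.

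Let $\Gamma$ and $\Delta$ be sets of nonempty equality relations. We assume
that no member of $\Delta$ contains all partitions, as it would only
contribute constant coordinates. In a {\em $(\Gamma,\Delta)$-instance}, all
variables have the same domain $\{d_1<\dots<d_D\}$, the hard constraints use
relations from $\Gamma$, and the soft constraints use relations from
$\Delta$. A variable may repeat within a constraint, and constraints may
share a scope. Let $X_{\Gamma,\Delta}(n,\tau)$ be the supremum of
$\xc(CSP(Q))$ over all $(\Gamma,\Delta)$-instances with at most $n$
variables, treewidth at most $\tau$ and {\em any} finite domain.

\subsection{Related Work}

\paragraph{Polytopes and treewidth.}
We use the main theorem of~\cite{KK} in the following form, which is what its
proof establishes.

\begin{proposition}[\cite{KK}]\label{prop:kk}
Let $\mathcal{B}$ be the set of bags of a nice tree decomposition of a CSP
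instance. Encode every feasible assignment $z$ by $h(z)$ and the numbers
$y_v^d=[\![z_v=d]\!]$. The convex hull of these vectors has extension
complexity at most $\sum_{B\in\mathcal{B}}\prod_{v\in B}|D_v|$.
\end{proposition}

There is a nice tree decomposition of optimal width with at most $4n$
nodes~\cite{Kloks}, so $\xc(CSP(Q))\le 4D^{\tau+1}n$. Kolman, Kouteck\'y and
Tiwary~\cite{KKT} obtain linear size for all polytopes defined in MSO logic;
for colorings, the formula and hence the constant depend on the number of
colors. Faenza, Mu\~noz and Pokutta~\cite{FMP} and Aboulker et
al.~\cite{AFHMS} prove lower bounds exponential in $\tau$. These concern
boolean variables, for which the dependence on $n$ is always linear.

\paragraph{Colorings with numerical colors.}
The convex hull of proper colorings in the variables $z_v$ is studied by
Bergman and Hooker~\cite{BH}. Linear optimization over it includes sum
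coloring and the optimum cost chromatic partition problem.
Jansen~\cite{Jansen} solves the latter in time $\Oh(n\log^{\tau+1}n)$ for
constant $\tau$, and we know of no better bound for general constant $\tau$.
Logarithmic bounds on the number of colors are familiar from First-Fit
coloring~\cite{GL,Irani}. Our Lemma~\ref{lem:rank} is a local version of such
a bound.

\paragraph{Equality languages.}
Bodirsky and K\'ara~\cite{BK} classify equality languages by the complexity
of satisfiability, and Osipov and Wahlstr\"om~\cite{OW} by the parameterized
complexity of minimization. Bodirsky, Chen and Pinsker~\cite{BCP} study them
up to {\em pp-definitions}, that is, definitions by existentially quantified
conjunctions. Splittability comes from their {\em bar functions}, and we need
the following consequence of their work.

\begin{proposition}[\cite{BCP}]\label{prop:bcp}
If $R$ is not splittable, then the relation $(x=y\rightarrow u=v)$ has a
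pp-definition from $R$ and $\neq$ over the domain $\mathbb{N}$.
\end{proposition}

Indeed, by Theorems 4 and 13(1)--(3) of~\cite{BCP}, either all bar functions
preserve $R$, or $R$ and $\neq$ pp-define all Horn relations. A $k$-bar
function $f(a,b)$ identifies the pairs that share a first coordinate $a<k$,
and no other pairs. Represent $\pi$ by a tuple with value $k$ on $B$ and
smaller values elsewhere. Applying $f$ to this tuple and to a tuple with
pattern $\sigma$ splits $B$ along $\sigma$. So the first alternative implies
that $R$ is splittable.

\subsection{New Results}

\begin{theorem}\label{thm:main}
Fix $\Gamma$ and $\Delta$. Let $\tau$ be sufficiently large, and let $n$ be
sufficiently large in terms of $\tau$. Then $X_{\Gamma,\Delta}(n,\tau)$ is
\begin{enumerate}
\item[(i)] $\Theta(n)$, if $\Delta=\emptyset$, $\Gamma$ is collapsible, and
on the domain $\{0,1\}$ every relation of $\Gamma$ is a conjunction of
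equalities;
\item[(ii)] $2^{\tau\pm\Oh(\log\tau)}n$, if $\Delta=\emptyset$ and $\Gamma$
is any other collapsible language;
\item[(iii)] $2^{\Theta(\tau\log\tau)}n$, if $\Delta=\emptyset$ and $\Gamma$
is splittable but not collapsible;
\item[(iv)] $n(\log n)^{\tau\pm\Oh(1)}$, in all remaining cases.
\end{enumerate}
The hidden constants depend only on $\Gamma$ and $\Delta$. The upper bounds
in (i)--(iii) hold for all $n$ and all $\tau\ge2$, with absolute constants.
\end{theorem}

For example, the relation $(x=y\vee y=u)$ falls under (ii). Disequality,
all-different, not-all-equal and $(x=y\rightarrow y=u)$ fall under (iii). The
relation $(x=y\rightarrow u=v)$ falls under (iv), as does every language with
a soft constraint. The main content of the theorem is the upper bound in
(iii) and the lower bound in (iv).

In Section~\ref{sec:app} we use the construction behind (iii) to improve
Jansen's running time to linear. We also show that for soft equalities on
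trees, the worst-case extension complexity is exactly of order $n\log n$.

\section{Equality CSP Polytope}

\subsection{Extreme Assignments}

Fix a $(\Gamma,\Delta)$-instance $Q$ and a nice tree decomposition $T$ of
width at most $\tau$ with at most $4n$ nodes. Put $\kappa=\tau+1$. {\em
Place} every constraint at one node whose bag contains its scope. We group
the nodes of $T$ as in Frederickson's topology trees~\cite{Fred}.

\begin{lemma}\label{lem:clusters}
In linear time one can find partitions of $T$ into subtrees, called
{\em clusters} of levels $0,1,\dots,I=\Oh(\log n)$, with the following
properties. The clusters of level $0$ are the single nodes, and the only
cluster of level $I$ is $T$. A cluster of level $i>0$ is the union of one or
two clusters of level $i-1$, its {\em children}. At most three edges of $T$
leave any cluster, and there are at most $4n(7/8)^i$ clusters of level $i$.
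\end{lemma}

\begin{proof}
Consider a tree with $m\ge2$ nodes and maximum degree at most $3$. Call an
edge good unless both its ends have degree $3$. At most $(m-2)/2$ nodes have
degree $3$, and they induce a forest, so at least $m/2$ edges are good. A
good edge touches at most three other edges. Hence a maximal matching of good
edges has at least $m/8$ edges. Contracting it keeps the degrees at most $3$.
Start with $T$ and repeat. \qed
\end{proof}

Clusters of different levels are regarded as different. For a cluster $C$,
let $V(C)$ be the union of its bags. Let $\partial C$ consist of the
variables of $V(C)$ that also occur in a bag outside $C$, and let
$W(C)=V(C)\setminus\partial C$. Then $|\partial C|\le3\kappa$, all neighbors
of $W(C)$ lie in $V(C)$, and $|V(C)|\le\kappa2^i$ if $C$ has level $i$.

The {\em rank} of a value is $\rk(d_j)=\min(j,D+1-j)$. A value of rank $r$
lies strictly between the two values of each smaller rank. A {\em piece} of
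an assignment $z$ is a connected component of a graph $G[z^{-1}(d)]$, and its
rank is $\rk(d)$. For $i\ge-1$ we put
\[
\ell_i=5\kappa(i+\kappa+1).
\]

\begin{lemma}\label{lem:rank}
If $z$ is extreme and $C$ has level $i$, then every piece of $z$ contained in
$W(C)$ has rank at most $\ell_{i-1}$.
\end{lemma}

\begin{proof}
A piece of rank $r$ is adjacent to a piece of every rank $j<r$. Otherwise we
could move the piece to either value of rank $j$. Since scopes are cliques,
this would change no pattern, and $(z,h(z))$ would lie strictly between the
two resulting points.

Call a piece inner if it is contained in $W(C)$. Every other piece that meets
$V(C)$ also meets $\partial C$, so there are at most $3\kappa$ of these. Let
$n_r$ be the number of inner pieces of rank at least $r$. An inner piece of
rank at least $r+5\kappa$ is adjacent to at least $2\kappa$ inner pieces with
ranks in $[r,r+5\kappa)$. The adjacency graph of the pieces is a minor of
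$G$, so any $n_r$ pieces span at most $\tau n_r$ edges. Thus
$n_{r+5\kappa}\le n_r/2$. As $n_1<2^{i+\kappa}$, we get
$n_{1+\ell_{i-1}}=0$. \qed
\end{proof}

For $C=T$, the lemma shows that deleting all values of rank above $\ell_I$
leaves $CSP(Q)$ unchanged. By Proposition~\ref{prop:kk}, for all $\Gamma$ and
$\Delta$,
\begin{equation}\label{eq:general}
X_{\Gamma,\Delta}(n,\tau)=\Oh_\tau(n\log^{\tau+1}n).
\end{equation}

\subsection{Extended Formulation}\label{sec:ef}

In this subsection $\Delta=\emptyset$ and $\Gamma$ is splittable. The idea is
that a cluster of level $i$ distinguishes only the values of rank at most
$\ell_i$. It treats the other values as anonymous, and their contribution to
$z$ is added at a higher level. This works because the set of variables
taking such a value is determined by the boundary of the cluster.

\paragraph{Preprocessing.}
View each constraint as a set of partitions of its scope. Identifying
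variables preserves splittability. Splitting all blocks in turn shows that a
constraint is closed under common refinement, so it has a finest partition
unless it is empty. If this partition is not discrete, two adjacent variables
are equal in all feasible assignments, and we identify them. This contracts
an edge of $G$ and replaces $CSP(Q)$ by an affinely isomorphic polytope.

We may therefore assume, before choosing $T$, that all constraints contain
the discrete partition. Splitting a block along $\sigma$, and then the
unwanted parts along the discrete partition, gives the following property.
\begin{itemize}
\item[$(*)$] Let $\pi$ and $\sigma$ belong to a constraint, let $B$ be a
block of $\pi$, and let $B'\subseteq B$ be empty or a block of $\sigma$.
Turning the elements of $B\setminus B'$ into singletons changes $\pi$ into a
member of the constraint.
\end{itemize}

\paragraph{Closures.}
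Call $S\subseteq V(C)$ {\em $C$-closed} if, for every constraint placed in
$C$, the intersection of $S$ with the scope is empty or a block of some
partition in the constraint. Intersections of $C$-closed sets are $C$-closed.
Let $\cl_C(S)$ be the least $C$-closed superset of $S$; if there is none, put
$\cl_C(S)=S$.

Let $C$ have level $i$. An assignment $z$ of $V(C)$ is {\em $C$-normal} if it
satisfies the constraints placed in $C$ and
\begin{equation}\label{eq:normal}
z^{-1}(d)=\cl_C\bigl(z^{-1}(d)\cap\partial C\bigr)
\qquad\text{whenever }\rk(d)>\ell_i .
\end{equation}
The inclusion $\supseteq$ is automatic once the constraints are satisfied,
because $z^{-1}(d)$ is then $C$-closed.

\begin{lemma}\label{lem:normal}
The restriction of an extreme assignment $z$ to $V(C)$ is $C$-normal.
\end{lemma}

\begin{proof}
Let $\rk(d)>\ell_i$ and $Z=z^{-1}(d)\cap V(C)$. Suppose that
$Y=Z\setminus\cl_C(Z\cap\partial C)$ is nonempty, and note that
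$Y\subseteq W(C)$. By Lemma~\ref{lem:rank}, at most $3\kappa$ of the
$5\kappa$ ranks in $(\ell_{i-1},\ell_i]$ occur on $V(C)$. Since $G$ is
$\kappa$-colorable, we can properly color $G[Y]$ with ranks from this
interval that do not occur.

Give every $v\in Y$ either of the two values of its new rank. In each of
these $2^{|Y|}$ assignments, every $v\in Y$ differs from all its neighbors.
The constraints placed in $C$ hold by $(*)$, and the other constraints do not
involve $Y$. The assignments are the corners of a box that contains $z$ in
its relative interior. So $z$ is not extreme. \qed
\end{proof}

\paragraph{An auxiliary instance.}
Let $B(C)$ be the bag of $C$ if $C$ has level $0$. Otherwise let it be the
union of the sets $\partial C'$ over the children $C'$ of $C$. Then
$\partial C\subseteq B(C)$ and $|B(C)|\le6\kappa$. The set $V(C)$ is the
disjoint union of $B(C)$ and the sets $W(C')$, and $W(C')\subseteq W(C)$.

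Two assignments of the same variables have the same {\em $i$-type} if they
differ by a permutation of the domain that fixes all values of rank at most
$\ell_i$. For $C$ of level $i$, an assignment $b$ of $B(C)$ is {\em valid} if
\[
b^{-1}(d)\subseteq\cl_C\bigl(b^{-1}(d)\cap\partial C\bigr)
\qquad\text{whenever }\rk(d)>\ell_i,
\]
and if, in the case $i=0$, it satisfies the constraints placed in $C$.
Validity depends only on the $i$-type.

We define a CSP instance $Q^*$ with one variable for each cluster. The domain
of a cluster $C$ of level $i$ is the set of valid $i$-types on $B(C)$. For
every child $C'$ of $C$, a hard constraint requires that the types chosen for
$C$ and $C'$ induce the same $(i-1)$-type on $\partial C'$. The constraint
graph of $Q^*$ is a tree.

To project back, write $\chi(S)\in\RR^V$ for the characteristic vector of $S$
and put
\begin{align*}
\delta_C(b)={}&\sum_{\rk(d)\le\ell_i} d\,\chi\bigl(b^{-1}(d)\cap W(C)\bigr)\\
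&+\sum_{C'}\ \sum_{\ell_{i-1}<\rk(d)\le\ell_i}
d\,\chi\bigl(\cl_{C'}(b^{-1}(d)\cap\partial C')\cap W(C')\bigr),
\end{align*}
where $C'$ ranges over the children of $C$. This vector also depends only on
the $i$-type of $b$.

\begin{lemma}\label{lem:proj}
For every feasible assignment $(K_C)$ of $Q^*$, the vector
$\sum_C\delta_C(K_C)$ is a feasible assignment of $Q$. Every extreme
assignment of $Q$ arises in this way.
\end{lemma}

\begin{proof}
For $C$ of level $i$, let $\vis_C(z)\in\RR^V$ agree with $z$ on those
variables of $W(C)$ whose value has rank at most $\ell_i$, and let it be zero
elsewhere. If $z$ is $C'$-normal on $V(C')$ for every child $C'$, then
(\ref{eq:normal}) gives
\begin{equation}\label{eq:tele}
\vis_C(z)=\delta_C(z|_{B(C)})+\sum_{C'}\vis_{C'}(z).
\end{equation}
Since $\partial T=\emptyset$, a $T$-normal assignment uses no rank above
$\ell_I$, and so it satisfies $\vis_T(z)=z$.

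If $z$ is extreme, its types form a feasible assignment of $Q^*$ by
Lemma~\ref{lem:normal}. Summing (\ref{eq:tele}) over all clusters proves the
second claim.

For the first claim we construct, by induction on the level, a $C$-normal
assignment $z^C$ with two properties: its type on $B(C)$ is $K_C$, and
$\vis_C(z^C)$ is the sum of $\delta_A(K_A)$ over $C$ and its descendants $A$.
Then $z^T$ is the required assignment. Let $b$ be a representative of $K_C$.

{\em Base case.} At level $0$ take $z^C=b$. It is $C$-normal because it is
valid.

{\em Inductive step.} For each child $C'$, the assignments $z^{C'}$ and $b$
have the same $(i-1)$-type on $\partial C'$. After permuting the values of
rank above $\ell_{i-1}$ in $z^{C'}$, we may assume that they agree there.
This affects neither normality nor $\vis_{C'}$. The sets $V(C')$ of two
children meet only in their boundaries. So the assignments $z^{C'}$ combine
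into an assignment $z$ of $V(C)$ that extends $b$ and satisfies all
constraints placed in $C$.

To verify (\ref{eq:normal}), let $\rk(d)>\ell_i$ and
$S=\cl_C(z^{-1}(d)\cap\partial C)$. The set $S$ is $C$-closed, and it
contains $b^{-1}(d)$ by validity. For each child, $S\cap V(C')$ is therefore
a $C'$-closed superset of $z^{-1}(d)\cap\partial C'$. By normality of
$z^{C'}$, it contains $z^{-1}(d)\cap V(C')$. Thus $z^{-1}(d)\subseteq S$. We
put $z^C=z$, and (\ref{eq:tele}) completes the step. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
For $\tau\ge2$ we have $\xc(CSP(Q))\le2^{\Oh(\tau\log\tau)}n$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:kk} to $Q^*$, with the vertices and edges of its
constraint tree as bags. By Lemma~\ref{lem:proj}, the linear map
$y\mapsto\sum_{C,K}y_C^K\,\delta_C(K)$ takes the resulting polytope onto
$CSP(Q)$. A cluster of level $i$ has at most
$(2\ell_i+6\kappa)^{6\kappa}\le(26\kappa^2(i+1))^{6\kappa}$ types and at most
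two children. So the size is at most
\[
12n\,(26\kappa^2)^{12\kappa}\sum_{i\ge0}(7/8)^i(i+1)^{12\kappa}
\ \le\ 12n\,(26\kappa^2)^{12\kappa}\,(12\kappa)!\,8^{12\kappa+1},
\]
where we used $(i+1)^p\le p!\binom{i+p}{p}$. \qed
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

All our lower bounds come from one situation. A number $a\in[N]$ is
multiplied by $m$ independent bits, and a formulation has to pay about $N$
inequalities for each bit. Let $e_a$ be the $a$-th unit vector.

\begin{lemma}\label{lem:switch}
Let $\xi\colon P\to\RR^N$ and $s,w\colon P\to\RR^m$ be affine maps on a
polytope $P$. Suppose that
\begin{itemize}
\item at every vertex, $s\in\{0,1\}^m$, and $\xi\ge e_a$ and $w\ge a\,s$ for
some $a\in[N]$;
\item for all $a\in[N]$ and $\bar s\in\{0,1\}^m$, some point of $P$ has
$(\xi,s,w)=(e_a,\bar s,a\bar s)$.
\end{itemize}
Then $\xc(P)\ge m(N-1)$.
\end{lemma}

\begin{proof}
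By the first assumption, for $i\in[m]$ and $\theta\in[N-1]$ the inequality
\[
\sum_{b<\theta}(\theta-b)\,\xi_b+w_i-\theta s_i\ \ge\ 0
\]
is valid for $P$. Form the matrix of slacks with rows $(a,s)$, given by the
second assumption, and columns $(i,\theta)$. An entry is positive exactly if
$s_i=1$ and $a>\theta$, or $s_i=0$ and $a<\theta$. By Yannakakis'
theorem~\cite{Yan}, the set of positive entries is a union of at most
$\xc(P)$ combinatorial rectangles.

Mark the entries with $s_i=1$ and $a=\theta+1$. There are $m(N-1)2^{m-1}$ of
them. Fix one rectangle, and let $J$ be the set of indices $i$ of its marked
entries. For $i\in J$, these entries lie in a single column $(i,\theta_i)$,
because a row marked in column $(i,\theta)$ has a zero in every column
$(i,\theta')$ with $\theta'>\theta$. Every row $(a,s)$ of the rectangle has
$s_i=[\![a>\theta_i]\!]$ for all $i\in J$. So the rectangle contains at most
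$|J|\,2^{m-|J|}\le2^{m-1}$ marked entries. \qed
\end{proof}

Next we show that a relation that is not collapsible simulates disequality on
a face. A pp-definition need not exist, since the relation may be satisfied
by all constant tuples.

\begin{lemma}\label{lem:anchor}
If $R$ is not collapsible, there is a constant $c$ with the following
property. In any instance $Q$ of equality relations with domain $[q]$, the
hard constraints $\neq$ can be replaced by hard constraints $R$, using $c$
new variables and the domain $[q+c]$, so that $CSP(Q)$ is an affine image of
a face of the new polytope. The treewidth grows by at most $c$.
\end{lemma}

\begin{proof}
By identifying arguments of $R$ we obtain a relation $R_0$ of some arity $r$
that contains the discrete partition but misses a partition $\beta$ with at
most two blocks. Pass from the discrete partition to $\beta$ by merging two
blocks at a time, and consider the first step that leaves $R_0$. A further
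identification gives a relation $R_1$ of arity at most $r$ that contains the
discrete partition but misses the one that joins only the first two
arguments.

To {\em tie} a set of variables means to impose $R_0$ and $R_1$ on all tuples
of distinct variables from it. Injective assignments satisfy these
constraints. A non-injective assignment that satisfies them uses at most
$r-2$ values, because of $R_1$. At most one value is used $r$ or more times,
because of $R_0$. So all but at most $r^2$ variables share one value.

Put $c=4r^2$ and $D=q+c$. Add a tied set $A=A^+\cup A^-$ of new variables
with $|A^+|=|A^-|=c/2$, and consider the face maximizing
$\sum_{v\in A^+}z_v-\sum_{v\in A^-}z_v$. If $z$ is not injective on $A$, this
function is at most $r^2(D-1)$. On injective assignments of $A$ its maximum
is $\frac c2(D-\frac c2)\ge r^2D$. This is attained exactly when $A^-$ takes
the $c/2$ smallest values and $A^+$ takes the $c/2$ largest.

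Also tie $A\cup\{v\}$ for every old variable $v$, and tie $A\cup\{u,v\}$ in
place of every constraint $u\neq v$. We may assume that $Q$ is feasible, so
the maximum above is attained. On the face, all tied sets use more than $r$
values and are therefore assigned injectively. Thus the old variables range
precisely over the feasible assignments of $Q$, shifted by $c/2$. \qed
\end{proof}

We now build gadgets from $\neq$ over a sufficiently large domain $[q]$, and
we identify a variable with its value. To {\em tighten} an inequality that is
valid on the current face means to pass to the face on which it holds with
equality. Every use of a gadget has its own auxiliary variables.

\paragraph{Constants.}
To fix a variable $u$ to $j$, make it different from recursively fixed
variables with values $1,\dots,j-1$, and tighten $u\ge j$. This is the usual
bad tree for First-Fit~\cite{GL}. It has $2^{j-1}$ variables.

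\paragraph{Lists.}
We can restrict a variable $x$ to a list $\Lambda\subseteq[M]$, so that every
$[\![x=j]\!]$ becomes an affine function, by attaching trees with fewer than
$2^M$ variables in total. For $j\in[M]$, add a variable $u_j$ that differs
from $x$ and from constants $1,\dots,j-1$. Then $u_j-j\ge[\![x=j]\!]$, and
consequently
\[
x+\sum_{j\le M}(M+1-j)(u_j-j)\ \ge\ M+1 .
\]
Equality holds exactly if $x\le M+1$ and $u_j-j=[\![x=j]\!]$ for all $j$, and
all such assignments satisfy the gadget. Tighten this inequality, and then
tighten $\sum_{j\in\Lambda}(u_j-j)\le1$.

\paragraph{Detectors.}
This is a clause gadget of the kind used for list coloring in~\cite{LMS}. Let
$x_1,\dots,x_r$ have lists within $[M]$, and let $b_1,\dots,b_r\in[M]$. Add
variables $p_j\neq x_j$ with lists $\{b_j,M+j\}$. Add a variable $o$ that
differs from all $p_j$ and has the list $\{M+1,\dots,M+r+1\}$. The {\em
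output} is the affine function $[\![o=M+r+1]\!]$. If $x_j=b_j$ for all $j$,
the gadget can be satisfied, and only with output $1$. If $x_j\ne b_j$ for
some $j$, then output $0$ is possible, with $p_j=b_j$, $o=M+j$, and
$p_{j'}=M+j'$ for $j'\neq j$. The gadget has $\Oh(r2^{M+r})$ variables.

\paragraph{The construction.}
Take {\em hubs} $z_1,\dots,z_k$ with the list $\{4,\dots,L+3\}$. Put $N=L^k$
and
\[
a=1+\sum_{j\le k}L^{j-1}(z_j-4)\ \in[N].
\]
For each $b\in[N]$, attach a detector for the assignment of the hubs that
gives $a=b$, and let $\xi_b$ be its output. Take {\em switches}
$t_1,\dots,t_m$ with the list $\{1,2\}$, and put $s_i=2-t_i$.

Between every $t_i$ and every $z_j$ we insert a {\em multiplier}. This is a
gadget with an affine output $\mu_{ij}\ge s_i(z_j-4)$, for which equality is
attainable for all values of $t_i$ and $z_j$. With
$w_i=s_i+\sum_jL^{j-1}\mu_{ij}$, the resulting face satisfies the assumptions
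of Lemma~\ref{lem:switch}. Hence
\begin{equation}\label{eq:lower}
\xc(CSP(Q))\ \ge\ m(L^k-1).
\end{equation}
Apart from attached trees, the constraint graph is $K_{k,N+m}$ with each edge
replaced by a path or a multiplier. Our multipliers will have bounded size or
consist of parallel paths with attached trees. The treewidth is then at most
$k$, once $k$ exceeds a constant.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Cases (i) and (ii).}
Let $\Gamma$ be collapsible, let $D\ge2$, and let $z$ be feasible. For $j<D$,
define $z^j_v=d_D$ if $z_v>d_j$, and $z^j_v=d_1$ otherwise. Every $z^j$ is
feasible, and
\[
z=\sum_{j<D}\frac{d_{j+1}-d_j}{d_D-d_1}\,z^j .
\]
We may thus assume that the domain is $\{0,1\}$. In case (i) the polytope is
a cube of dimension at most $n$, and dimension $n$ occurs. In case (ii),
Proposition~\ref{prop:kk} gives the upper bound $\Oh(2^\tau n)$.

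For the lower bound in (ii), note that the boolean relations are preserved by
negation and by both constant functions. If a non-affine function preserved
them too, then all functions would, by Post's completeness
criterion~\cite{Post}. We would then be in case (i). So all functions that
preserve them are affine, and therefore preserve
$x_1\oplus x_2\oplus x_3\oplus x_4=0$. By Geiger's theorem~\cite{Geiger},
this relation has a pp-definition. Tightening $x_4\ge0$ gives an XOR gate of
constant size.

Take free bits $z_1,\dots,z_k$ and $s_1,\dots,s_m$. Compute the parity of
every subset of the $z_j$ by its own chain of gates, and compute all
$s_i\oplus z_j$. This uses $\Oh(k2^k+km)$ variables and has treewidth
$k+\Oh(1)$. Let $a=1+\sum_j2^{j-1}z_j$. The vector $e_a$ is an affine
function of the parities. The vector $a\,s$ is an affine function too, since
$2s_iz_j=s_i+z_j-(s_i\oplus z_j)$. Lemma~\ref{lem:switch} with
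$k=\tau-\Oh(1)$ and $m=\Omega(n/k)$ gives $\Omega(2^\tau n/\tau)$.

\paragraph{Case (iii).}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound,
Lemma~\ref{lem:anchor} allows us to use $\neq$. Take the construction with
$k=L=\tau-c$. The multiplier consists of one detector for $(t_i,z_j)=(1,b)$
for each $b\in\{4,\dots,L+3\}$, and $\mu_{ij}$ is the sum of their outputs
with weights $b-4$. Each switch then costs $\Oh(k^22^k)$ variables, and the
size of the rest depends only on $k$. For large $n$, (\ref{eq:lower}) gives
\begin{equation}\label{eq:iii}
X_{\Gamma,\Delta}(n,\tau)\ \ge\ \Omega\bigl((k/2)^k\,n/k^2\bigr)
=\tau^{(1-o(1))\tau}\,n .
\end{equation}

\paragraph{Case (iv).}
The upper bound is (\ref{eq:general}). For the lower bound we may again use
$\neq$. If $\Delta=\emptyset$, this is because $\Gamma$ is not collapsible.
If $R\in\Delta$, then both $R$ and its complement can be enforced on faces.
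One of them misses the one-block partition and hence is not collapsible.

We give a multiplier of constant size. It has a variable $e$ fixed to $1$ and
a variable $g$ with the following behavior: $t_i=1$ forces $g=z_j$, and
$t_i=2$ permits $g=1$. Its output is $\mu_{ij}=g-1-3s_i$.

If $\Delta=\emptyset$, then $\Gamma$ is not splittable. We impose
$(t_i=e\rightarrow g=z_j)$ using Proposition~\ref{prop:bcp}. The
pp-definition remains correct over $[q]$ as soon as $q$ is at least its
number of variables.

If $R\in\Delta$, choose two partitions that differ by one merge, exactly one
of which lies in $R$. Identify arguments according to the finer one. This
gives a soft constraint on variables $u,v,p_1,\dots,p_r$, where $u$ and $v$
correspond to the merged blocks. Require the $p$'s to differ from each other
and from $u$ and $v$. The coordinate of the soft constraint is then
$[\![u=v]\!]$ or $1-[\![u=v]\!]$, so we can test equality. Using two such
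tests, tighten $[\![g=z_j]\!]+[\![g=e]\!]\le1$, and add $g\neq t_i$.

In both cases take $k=\tau-c$ and $L=\lfloor\frac12\log_2n\rfloor$. The hubs
and their detectors use $\Oh_k(L^k2^L)=o(n)$ variables, so we can afford
$m=\Omega(n/k)$. By (\ref{eq:lower}),
\[
X_{\Gamma,\Delta}(n,\tau)=\Omega_\tau(n\log^{\tau-c}n).
\]
For large $n$, the factors that depend only on $\tau$ are absorbed by one
factor $\log n$. \qed

\section{Applications}\label{sec:app}

We return to two entries in the list of problems in~\cite{KK}. Each heading
gives the worst-case extension complexity when the number of colors or labels
is unrestricted.

\begingroup
\setlength{\parindent}{0em}
\hrulefill

\textsc{Coloring / Weighted Sum Coloring} \hfill $2^{\Theta(\tau\log\tau)}n$

\smallskip
\textsc{Instance:} A graph $G=(V,E)$, real weights $c_v$, and color costs
$d_1<\dots<d_q$.

\textsc{Solution:} A proper coloring $z\colon V\to\{d_1,\dots,d_q\}$
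minimizing $\sum_vc_vz_v$.

\textsc{CSP formulation:} A hard constraint $z_u\neq z_v$ for each edge $uv$.

\smallskip
\textbf{Comment:} This is case (iii); the bound of~\cite{KK} is
$\Oh(q^{\tau+1}n)$. The formulation also gives an algorithm.

\begin{corollary}
Weighted sum coloring and the optimum cost chromatic partition problem are
solvable with $2^{\Oh(\tau\log\tau)}n$ arithmetic operations, for any number
of colors given in order of cost.
\end{corollary}

\begin{proof}
Find a tree decomposition of width $\Oh(\tau)$ in time
$2^{\Oh(\tau)}n$~\cite{BDDFLP}, make it nice, and apply
Lemma~\ref{lem:clusters}. For disequalities, $\cl_C(S)=S$ for every $S$.
Hence validity can be tested on $B(C)$ alone, and the second sum in
$\delta_C$ vanishes. Dynamic programming on the tree of $Q^*$ minimizes
$\sum_C\langle c,\delta_C(K_C)\rangle$, in time bounded as in
Lemma~\ref{lem:upper}. By Lemma~\ref{lem:proj}, the result is an optimal
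coloring. The set of colorings searched depends only on the order of the
colors, so by continuity equal costs are allowed too. \qed
\end{proof}

\hrulefill

\textsc{Unique Games with Identity Permutations} \hfill
$\Omega_\tau(n\log^{\tau}n)$

\hfill $\Oh_\tau(n\log^{\tau+1}n)$

\smallskip
\textsc{Instance:} A graph $G=(V,E)$ and a set of labels $[q]$.

\textsc{Solution:} A labeling $z$ together with the vector of edges whose
ends agree.

\textsc{CSP formulation:} A soft constraint $z_u=z_v$ for each edge $uv$.

\smallskip
\textbf{Comment:} These constraints are also used for \textsc{Multiway Cut}
in~\cite{KK}; our bounds concern the full polytope in $(z,h)$. The upper
bound is (\ref{eq:general}). The lower bound holds for every $\tau\ge1$.
Disequality is the face $h_{uv}=0$, so Lemma~\ref{lem:anchor} is not needed.
The multiplier is the path $t_i,g,z_j$ with the leaf $e$ attached to $g$. We
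can therefore take $k=\tau$, and for $k=1$ the graph is a tree.

\begin{corollary}
For soft equalities on trees, the worst-case extension complexity of $CSP(Q)$
is $\Theta(n\log n)$.
\end{corollary}

\begin{proof}
Only the upper bound remains. By Lemma~\ref{lem:rank}, $L=\Oh(\log n)$ values
suffice; index them by $[L]$. For each edge $uv$ take a network with $L$
sources and $L$ sinks. It has a direct arc from source $a$ to sink $a$ for
each $a$. It has a directed path $p_1,\dots,p_{L-1}$, with arcs from source
$a$ to $p_a$ and from $p_a$ to sink $a+1$. This path connects exactly the
pairs $a<b$, and a mirrored copy connects exactly the pairs $a>b$.

Require a flow whose supplies and demands are probability vectors $y_u$ and
$y_v$, and let $h_{uv}$ be the total flow on the direct arcs. By flow
decomposition, such a flow exists exactly if some joint distribution has
marginals $y_u,y_v$ and agreement probability $h_{uv}$. On a tree, joint
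distributions with consistent marginals extend to a distribution on
assignments. Taking $z_v$ to be the mean value under $y_v$ gives a
formulation with $\Oh(Ln)$ inequalities. \qed
\end{proof}

\hrulefill
\endgroup

\section{Open problems}

Theorem~\ref{thm:main} leaves the constants in the exponents undetermined.
For soft equalities and $\tau\ge2$, the exponent of $\log n$ lies between
$\tau$ and $\tau+1$; what is its value? For \textsc{Coloring}, what is the
least $\gamma$ such that size $\tau^{(\gamma+o(1))\tau}n$ suffices? By
(\ref{eq:iii}), $\gamma\ge1$. It would also be interesting to classify the
constraints that depend only on the order of the values.

\end{document}
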